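# Constant Relaxation Globalizes the Generalized Newton Method for Solvable Monotone Problems over Second-Order and Semidefinite Cones, but Not over Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inexact relaxed generalized Newton method with relaxation matrix $\Omega=\omega A$ for $Ax+B|x|=b$. The absolute value is taken with respect to a product of orthants, second-order cones and real semidefinite cones. Suppose that $A$ is nonsingular, $\sigma_{\max}(B)\le q\,\sigma_{\min}(A)$ with $q\le1$, and a solution exists. If $\omega\ge30$ and the relative error tolerances are square summable, then the iterates converge to a solution from every starting point. No line search, projection step, uniqueness or nondegeneracy is needed. The result covers every semidefinite program that has a Karush–Kuhn–Tucker point. When the cone is replaced by a box, no constant relaxation suffices: the worst-case relaxation needed by the exact method, over all dimensions, is $(1-q)^{-1/10+o(1)}$ as $q\to1$. For arbitrary nonexpansive nonlinearities it is of order $(1-q)^{-1/2}$.

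**Key words:** *generalized absolute value equations, generalized Newton method, relaxed, inexact, semidefinite programming, global convergence*

**Mathematics Subject Classification:** *65H10, 90C22, 90C33*

## 1 Introduction

This paper concerns equations of the form

$$F(x):=Ax+BT(x)-b=0, \tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $T:\mathbb R^n\to\mathbb R^n$ is nonexpansive. The main example is the reflection $T=2\Pi_{\mathcal C}-I$, where $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. For the nonnegative orthant, $T(x)=|x|$, and (1.1) is the system of generalized absolute value equations (GAVE). Second-order and semidefinite cones give conic complementarity problems and conic programs. Boxes give bound-constrained variational inequalities.

We assume throughout that

$$A\text{ is nonsingular},\qquad \sigma_{\max}(B)\le q\,\sigma_{\min}(A),\qquad 0<q\le1. \tag{1.2}$$

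Then $A^{-1}F$ is monotone. If $q<1$, the contraction principle gives a unique solution $x^*$, and $\|F(x)\|\ge(1-q)\sigma_{\min}(A)\|x-x^*\|$. Conic programs lead to $q=1$. In that case the solution set can be unbounded and the Jacobians singular.

Mangasarian [14] introduced the generalized Newton (GN) method for $Ax-|x|=b$, and Hu, Huang and Zhang [10] carried it over to second-order cones. For the orthant, global convergence is known under smallness conditions such as $\|A^{-1}\|<1/3$ [1, 6] and under sign conditions [7]. See [9] for a survey. Li [13] added the identity to the Newton matrix. Yu, Zhang and Yuan [18] added a general relaxation matrix $\Omega$ and allowed a relative error $\theta$. This gives the relaxed generalized Newton (RGN) method and its inexact version (IRGN). They proved global convergence for the GAVE when

$$\|A^{-1}\|\big[\theta(\|A\|+3\|B\|+2\|\Omega\|)+3\|B\|+2\|\Omega\|\big]<1 .$$

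This condition requires $\sigma_{\max}(B)<\sigma_{\min}(A)/3$, and it gets stronger as $\Omega$ grows. Their experiments, in contrast, include problems on which a fixed relaxation succeeds while GN fails.

The same step appears in conic programming as the regularized semismooth Newton step. There it is globalized by hyperplane projections [17] or by a nonmonotone search over the regularization parameter [4]. It is also a step of pseudo-transient continuation, whose global theory uses a sufficiently small, problem-dependent initial time step [11]. We ask when a fixed relaxation suffices without any such device, and how large it must be.

Take $\Omega=\omega A$ and $q<1$. For a class of maps $T$, let $\omega^*(q)$ be the infimum of those $\omega_0>0$ such that every exact RGN sequence with $\omega\ge\omega_0$ converges, for all equations satisfying (1.2) in all dimensions. We prove the following.

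| Class of maps $T$ | $\omega^*(q)$ as $q\to1$ | Proved in |
|---|---|---|
| Reflections in products of orthants, second-order cones and real semidefinite cones | at most $30$ | Theorem 3.3 |
| Reflections in boxes | $(1-q)^{-1/10+o(1)}$ | Theorems 4.1, 4.3 |
| All nonexpansive maps | of order $(1-q)^{-1/2}$ | Theorem 2.3, Example 4.4 |

Our main result, Theorem 3.5, extends the first row to solvable equations with $q=1$ and to square summable tolerances. It rests on a dimension-free inequality for the linearization error of the matrix absolute value (Lemma 3.1). The second row shows that the first does not follow merely from monotonicity and short steps, since two kinks per coordinate already destroy it.

Three tools come from elsewhere. Lemma 2.2 uses Halmos's dilation of a contraction [8]. The seminorm in Theorem 4.1 is a Zames–Falb multiplier [19]; such multipliers were applied to optimization algorithms in [12]. Cycles were built from cyclic shifts and Fourier modes for the heavy-ball method in [5], and Lemma 4.2 uses the same idea.

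Section 2 states the methods and an energy identity. Section 3 proves convergence over cones, Section 4 treats boxes, and Section 5 concludes.

We use the following notation. The norm of a vector is Euclidean, and the norm of a linear map is spectral. Symmetric matrices are regarded as vectors with the trace inner product, and $\circ$ is the entrywise product. We write $\partial T(x)$ for Clarke's generalized Jacobian [3]; its elements have norm at most one. The symbol $\mathcal K$ always denotes a finite product of orthants, second-order cones and cones of real positive semidefinite matrices. We put $x_+=\Pi_{\mathcal K}x$, $x_-=x_+-x$ and $|x|=x_++x_-$. Thus $x_\pm\in\mathcal K$ and $\langle x_+,x_-\rangle=0$. By homogeneity, $Dx=|x|$ for all $D\in\partial|x|$.

## 2 The RGN and IRGN Iterative Methods

**Algorithm 2.1 (The IRGN iterative method).** Choose $x^0\in\mathbb R^n$, $\omega>0$ and tolerances $\theta_k\in[0,1)$, and put $\Omega=\omega A$. For $k=0,1,\ldots$, select any $D_k\in\partial T(x^k)$ and find $x^{k+1}$ such that

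$$r_k:=F(x^k)+(A+\Omega+BD_k)(x^{k+1}-x^k)\quad\text{satisfies}\quad\|r_k\|\le\theta_k\|F(x^k)\|. \tag{2.1}$$

The case $\theta_k\equiv0$ is the **RGN iterative method**.

The matrix in (2.1) is nonsingular by (1.2). For the GAVE, (2.1) is the criterion of [18, Algorithm 2.3]. That paper takes $\Omega$ positive semidefinite. We do not need this property, although it holds in both applications in Corollary 3.6.

Multiplying $A,B,b$ by a positive number does not change the method. In the proofs of Sections 2 and 3 we therefore assume $\|A^{-1}\|=q$ and $\|B\|\le1$. Put

$$\hat B=\big[\,B,\ (I-BB^\top)^{1/2}\,\big]\in\mathbb R^{n\times2n},\qquad\text{so that}\quad \hat B\hat B^\top=I .$$

We identify $y\in\mathbb R^n$ with $(y,0)\in\mathbb R^{2n}$, so $\hat By=By$. Define

$$d_k=x^{k+1}-x^k,\quad t_k=T(x^{k+1})-T(x^k),\quad R_k=t_k-D_kd_k,\quad s_k=R_k+\hat B^\top r_k .$$

Here $R_k$ is the linearization error and $s_k$ is the total error of the step. Starting from $g_0=\hat B^\top F(x^0)$, define vectors in $\mathbb R^{2n}$ by

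$$p_k=\frac{g_k+t_k-s_k}{1+\omega},\qquad f_k=t_k-p_k,\qquad g_{k+1}=g_k+f_k=\omega p_k+s_k. \tag{2.2}$$

Finally, let

$$E_k=-2\langle p_k,f_k\rangle=\|f_k\|^2+\|p_k\|^2-\|t_k\|^2 .$$

**Lemma 2.2.** *We have $\hat Bg_k=F(x^k)$ and $\hat Bp_k=-Ad_k$. Consequently $\|F(x^k)\|\le\|g_k\|$, with equality for $k=0$, and*

$$\|t_k\|\le\|d_k\|\le q\|p_k\|,\qquad\frac{1-\theta_k}{\omega+2}\|g_k\|\le\|p_k\|\le\frac{1+\theta_k}{\omega}\|g_k\|, \tag{2.3}$$

$$\|g_{k+1}\|^2-\|g_k\|^2=-\omega E_k+2\langle s_k,f_k\rangle-\|f_k\|^2. \tag{2.4}$$

*Proof.* If $\hat Bg_k=F(x^k)$, then (2.1) gives

$$(1+\omega)\hat Bp_k=F(x^k)+BD_kd_k-r_k=-(1+\omega)Ad_k .$$

Hence $\hat Bg_{k+1}=F(x^k)+Bt_k+Ad_k=F(x^{k+1})$. Induction proves both identities and the first part of (2.3). The second part follows from $(1+\omega)p_k-D_kd_k=g_k-\hat B^\top r_k$. For (2.4), write the left side as $2\langle g_{k+1},f_k\rangle-\|f_k\|^2$ and use (2.2). □

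Without further information on $T$, this gives the following bound.

**Theorem 2.3.** *Let $T$ be nonexpansive and let (1.2) hold with $q<1$. If $\omega\ge2(1-q)^{-1/2}$, then every RGN sequence converges R-linearly to the solution.*

*Proof.* Here $\|s_k\|=\|R_k\|\le2\|p_k\|$ and $E_k\ge\|f_k\|^2+(1-q^2)\|p_k\|^2$. So the right side of (2.4) is at most

$$-\Big(\omega(1-q^2)-\frac4{1+\omega}\Big)\|p_k\|^2 .$$

The bracket is positive. By (2.3), $\|g_k\|$ decreases geometrically. □

## 3 Convergence Analysis

In this section $T(x)=|x|$ is the absolute value of $\mathcal K$. The first lemma says that a large linearization error is possible only if the iterates accelerate or the absolute value shortens the distance covered in two steps.

**Lemma 3.1.** *For all $x,y,z\in\mathbb R^n$ and $D\in\partial|x|$,*

$$\big\||y|-|x|-D(y-x)\big\|^2\le12\,\Gamma,\qquad \Gamma:=2\|y-x\|^2+2\|z-x\|^2-\big\||y|-|z|\big\|^2. \tag{3.1}$$

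*Proof.* **Reduction to matrices.** The inequality is preserved under limits in $(x,D)$ and under convex combinations of $D$. So we may assume that $D$ is the derivative at a point of differentiability. Both sides then add over the factors of $\mathcal K$, and it suffices to treat one factor.

A half-line is the semidefinite cone of order one. For the second-order cone in $\mathbb R^{1+m}$, take anticommuting, traceless, real symmetric matrices $S_1,\ldots,S_m$ of order $2^m$ with $S_i^2=I$. The map

$$\iota(x_0,\bar x)=2^{-m/2}\Big(x_0I+\sum_i\bar x_iS_i\Big)$$

is a linear isometry. The eigenvalues of $\iota x$ are $2^{-m/2}(x_0\pm\|\bar x\|)$, and $|\iota x|=\iota|x|$. For both types of cone, the absolute value is differentiable exactly where no eigenvalue vanishes [16].

It therefore suffices to consider symmetric matrices $x,y,z$ with $x$ nonsingular. All norms in the rest of this proof are Frobenius norms. In a suitable basis $x=\mathbf{diag}(\Lambda,-M)$, where $\Lambda=\mathbf{diag}(\lambda_i)$ and $M=\mathbf{diag}(\mu_j)$ have positive diagonals. One block may be empty. Put $Q_{ij}=\mu_j/(\lambda_i+\mu_j)$. The derivative multiplies each entry by the corresponding divided difference of the absolute value [16]. Thus $D$ fixes the $(1,1)$ block, negates the $(2,2)$ block, and multiplies the $(1,2)$ block entrywise by $1-2Q_{ij}$.

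**The two sides of (3.1).** Let $a=y_+$, $a'=y_-$, $G=Q\circ a_{12}$ and $G'=(1-Q)\circ a'_{12}$. Since $|y|-Dy=(I-D)a+(I+D)a'$, the left side of (3.1) is

$$4\|a_{22}\|^2+4\|a'_{11}\|^2+8\|G+G'\|^2\le\big(4\|a_{22}\|^2+16\|G\|^2\big)+\big(4\|a'_{11}\|^2+16\|G'\|^2\big).$$

Next put

$$h=y_++z_+,\quad h'=y_-+z_-,\quad e=h-2x_+,\quad e'=h'-2x_-,\quad\tau=\langle h,x_-\rangle,\quad\tau'=\langle h',x_+\rangle .$$

The numbers $\tau$, $\tau'$ and $\langle h,h'\rangle$ are nonnegative. The parallelogram law gives

$$\begin{aligned}\Gamma&=\|y+z-2x\|^2+\big\||y|+|z|\big\|^2-\|y+z\|^2\\&=\|e-e'\|^2+4\langle h,h'\rangle\\&=\|e\|^2+4\tau+\|e'\|^2+4\tau'+2\langle h,h'\rangle .\end{aligned}$$

Negating $x,y,z$ exchanges the primed and unprimed quantities. So it is enough to prove

$$4\|a_{22}\|^2+16\|G\|^2\le12(\|e\|^2+4\tau).$$

Since $0\preceq a_{22}\preceq h_{22}=e_{22}$, we have $\|a_{22}\|\le\|e\|$. It remains to show that

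$$\|G\|^2\le\tau+\tfrac12\|e\|^2. \tag{3.2}$$

**The off-diagonal block.** Let

$$H=Q\circ G,\qquad Y=M+(H^\top H)^{1/2},\qquad X=HY^{-1}H^\top .$$

The matrix $\begin{pmatrix}X&-H\\-H^\top&Y\end{pmatrix}$ is positive semidefinite. Pairing it with $a$, and using $0\preceq a\preceq h$, gives

$$\begin{aligned}2\|G\|^2=2\langle a_{12},H\rangle&\le\langle h_{11},X\rangle+\langle h_{22},Y\rangle\\&=2\langle\Lambda,X\rangle+\tau+\langle e_{11},X\rangle+\langle e_{22},(H^\top H)^{1/2}\rangle .\end{aligned} \tag{3.3}$$

From $Y\succeq M$ we get

$$\langle\Lambda,X\rangle\le\sum_{i,j}\frac{\lambda_i}{\mu_j}H_{ij}^2=\sum_{i,j}Q_{ij}(1-Q_{ij})G_{ij}^2 .$$

Also $Y\succeq\varepsilon I+(H^\top H)^{1/2}$ for some $\varepsilon>0$. The singular value decomposition of $H$ then gives $0\preceq X\preceq(HH^\top)^{1/2}$, so $\|X\|\le\|H\|$. Hence the last two terms of (3.3) sum to at most

$$(\|e_{11}\|+\|e_{22}\|)\|H\|\le\tfrac12\|e\|^2+\sum_{i,j}Q_{ij}^2G_{ij}^2 .$$

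Since $2Q_{ij}(1-Q_{ij})+Q_{ij}^2\le1$, inequality (3.2) follows. □

**Lemma 3.2.** *Let (1.2) hold, let $\omega\ge30$, and let $\theta_k\le1/10$ for all $k$. Then*

$$\|p_k\|\ge\frac4{5\omega}\|g_k\|,\qquad\|g_{k+1}\|\ge\frac12\|g_k\|,\qquad\|s_k\|\le\frac14\|g_{k+1}\|. \tag{3.4}$$

*Moreover, there are numbers $V_k$ with $\|g_k\|^2\le V_k\le2\|g_k\|^2$ such that*

$$V_{k+1}\le V_k-\frac\omega{10}E_k-\frac1{36}\|s_k\|^2+\theta_k^2\|g_k\|^2. \tag{3.5}$$

*Proof.* The first bound in (3.4) follows from (2.3), which also gives

$$\|s_k\|\le\Big(2+\frac{\omega+2}9\Big)\|p_k\|\le\frac\omega5\|p_k\| .$$

So $\|g_{k+1}\|\ge\frac45\omega\|p_k\|$ by (2.2), and the other two bounds follow.

Define

$$U_0=5\|p_0\|^2,\qquad U_{k+1}=45E_k+\tfrac16\|s_k\|^2,\qquad V_k=\|g_k\|^2+\tfrac16U_k .$$

We have $U_0/6\le\|g_0\|^2$ by (2.3). Since $0\le E_k\le4\|p_k\|^2$,

$$\tfrac16U_{k+1}\le(30+\omega^2/900)\|p_k\|^2\le\|g_{k+1}\|^2 .$$

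This proves the bounds on $V_k$.

For $k\ge1$, apply Lemma 3.1 with $(y,x,z)=(x^{k+1},x^k,x^{k-1})$. It gives $\|R_k\|^2\le12\Gamma_k$, where

$$\Gamma_k=2(\|d_k\|^2-\|t_k\|^2)+2(\|d_{k-1}\|^2-\|t_{k-1}\|^2)+\|t_k-t_{k-1}\|^2 .$$

By (2.2),

$$t_k-t_{k-1}=\big[(1+\omega^{-1})f_k-f_{k-1}\big]-\omega^{-1}(s_k-s_{k-1}).$$

Using $\|u+v\|^2\le\frac54\|u\|^2+5\|v\|^2$ and $\omega\ge30$, we obtain

$$\Gamma_k\le3(E_k+E_{k-1})+\tfrac1{90}(\|s_k\|^2+\|s_{k-1}\|^2).$$

Therefore

$$\|s_k\|^2\le\tfrac54\|R_k\|^2+5\|r_k\|^2\le U_{k+1}+U_k+5\|r_k\|^2 .$$

This also holds for $k=0$, because $\|R_0\|\le2\|p_0\|$. It can be rewritten as

$$U_{k+1}-U_k\le90E_k-\tfrac23\|s_k\|^2+5\|r_k\|^2 .$$

On the other hand, (2.4) and $\|f_k\|^2\le E_k$ give

$$\|g_{k+1}\|^2-\|g_k\|^2\le-(\omega-12)E_k+\tfrac1{12}\|s_k\|^2 .$$

Add one sixth of the previous inequality to this one, and use $\omega-27\ge\omega/10$. □

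**Theorem 3.3.** *Let $T$ be the absolute value of $\mathcal K$ and let (1.2) hold with $q<1$. If $\omega\ge30$ and $\theta_k^2\le(1-q^2)/(32\omega)$ for all $k$, then every IRGN sequence satisfies*

$$\|F(x^k)\|^2\le2\Big(1-\frac{1-q^2}{64\omega}\Big)^k\|F(x^0)\|^2 .$$

*In particular, it converges R-linearly to the solution.*

*Proof.* By (2.3) and (3.4),

$$\frac\omega{10}E_k\ge\frac\omega{10}(1-q^2)\|p_k\|^2\ge\frac{1-q^2}{16\omega}\|g_k\|^2 .$$

Insert this in (3.5) and use $\|g_k\|^2\ge V_k/2$. □

**Remark 3.4.** For fixed $\omega$, the order $\sqrt{1-q^2}$ of the tolerance cannot be improved. Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal K$ be the orthant. Take $A=1$ and $B=-qe^{i\varphi}$ with $\cos\varphi=q$, and choose $b$ so that $x^*$ is interior to $\mathcal K$. Near $x^*$ the Jacobian is $J=1-qe^{i\varphi}$, and $|J|^2=\operatorname{Re}J=1-q^2$. The rotation

$$x^{k+1}-x^*=\frac{|J+\omega|}{J+\omega}\,(x^k-x^*)$$

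never approaches $x^*$. Yet its relative error in (2.1) is $(|J+\omega|-\omega)/|J|\le(1+\frac1{2\omega})\sqrt{1-q^2}$.

We now allow $q=1$. Let $X^*$ be the solution set.

**Theorem 3.5.** *Let $T$ be the absolute value of $\mathcal K$, let (1.2) hold, and let $X^*\ne\emptyset$. Suppose that $\omega\ge30$ and $\sum_k\theta_k^2<\infty$. Then every IRGN sequence converges to a point of $X^*$, and*

$$\|F(x^k)\|=o(k^{-1/2}).$$

*If $\operatorname{dist}(x,X^*)=O(\|F(x)\|)$ near the limit, then the convergence is R-linear. This is always the case when $\mathcal K$ is an orthant.*

The tolerances $\theta_k=\min\{0.9,\,1/\max\{1,k-10\}\}$ used in the experiments of [18] are square summable.

*Proof.* Restart the sequence at a later index, so that $\theta_k\le1/10$ and $\sum\theta_k^2\le1$. If $F(x^0)=0$, the sequence is constant. Otherwise all $g_k$ are nonzero by (3.4). Put

$$W_k=V_k\prod_{j\ge k}(1+\theta_j^2),\qquad\lambda_k=\log\frac{W_0}{W_k},\qquad\eta_k=\frac{\|s_k\|^2}{\|g_{k+1}\|^2}.$$

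Lemma 3.2 gives $W_{k+1}\le W_k-\|s_k\|^2/36$ and $\|g_k\|^2\le W_k\le6\|g_k\|^2\le24\|g_{k+1}\|^2$. Hence

$$0\le\lambda_{k+1}-\lambda_k\le\log24,\qquad\eta_k\le\min\{1/16,\ 864(\lambda_{k+1}-\lambda_k)\}. \tag{3.6}$$

For $x^*\in X^*$, let $e_k=|x^k|-|x^*|-g_k$. Then $e_{k+1}-e_k=p_k$ and $\hat Be_k=-A(x^k-x^*)$. Therefore

$$\|e_k+g_k\|\le\|x^k-x^*\|\le\|e_k\|\le\|x^k-x^*\|+\|g_k\|. \tag{3.7}$$

In particular $2\langle e_k,g_k\rangle\le-\|g_k\|^2$. Since $\omega p_k=g_{k+1}-s_k$, we obtain

$$\omega(\|e_{k+1}\|^2-\|e_k\|^2)\le2\omega\langle e_{k+1},p_k\rangle\le-\|g_{k+1}\|^2-2\langle e_{k+1},s_k\rangle. \tag{3.8}$$

We estimate the last term in two ways. Below, $C$ denotes constants independent of the indices.

**Step 1: the iterates grow at most slowly.** Fix one solution $x^*$. Since $R_k=|x^{k+1}|-D_kx^{k+1}$ and $\|D_k\|\le1$, we have $\langle|x^{k+1}|,R_k\rangle\ge0$. Thus

$$-\langle e_{k+1},s_k\rangle\le(\|x^*\|+\|g_{k+1}\|)\|R_k\|+\|e_{k+1}\|\|r_k\| .$$

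The sequence $g_k$ is bounded. Also $\|r_k\|\le2\theta_k\|g_{k+1}\|$ and $\|R_k\|\le(\sqrt{\eta_k}+2\theta_k)\|g_{k+1}\|$. Young's inequality in (3.8) now gives

$$(1-\theta_k^2)\|e_{k+1}\|^2+\frac1{2\omega}\|g_{k+1}\|^2\le\|e_k\|^2+C(\eta_k+\theta_k^2).$$

Multiply by $\prod_{j<k}(1-\theta_j^2)$, which is bounded away from zero, and sum. By (3.6) and (3.7),

$$\|x^k\|^2+\sum_{j=1}^kW_j\le C(1+\lambda_k). \tag{3.9}$$

If $\lambda_k$ were bounded, then $W_k$ would be bounded away from zero, contradicting (3.9). So $\lambda_k\to\infty$.

**Step 2: the movement while $W_k$ drops by a constant factor.** Let $k_j$ be the first index with $\lambda_k\ge j$. Then $j\le\lambda_{k_j}\le j+\log24$. Put

$$\varepsilon_j=\operatorname{dist}(x^{k_j},X^*)+\|g_{k_j}\| .$$

For every solution $x^*$, (3.8) and Young's inequality give

$$(1-\eta_k)\|e_{k+1}\|^2+\frac1{2\omega}\|g_{k+1}\|^2\le\|e_k\|^2 .$$

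By (3.6), the product of the factors $1-\eta_k$ over $k_j\le k<k_{j+1}$ is at least a positive absolute constant. Choose $x^*$ nearest to $x^{k_j}$. Then (3.7) yields

$$\|x^k-x^{k_j}\|^2+\sum_{i=k_j+1}^kW_i\le C\varepsilon_j^2\qquad(k_j\le k\le k_{j+1}). \tag{3.10}$$

**Step 3: summation.** We use the global Łojasiewicz inequality [2, Proposition 2.6.2 and Theorem 2.6.6]. If $F$ is a continuous semialgebraic map on $\mathbb R^n$ with nonempty zero set $X^*$, then there are $C,\nu,\gamma>0$ such that

$$\operatorname{dist}(x,X^*)\le C(1+\|x\|^2)^\nu\|F(x)\|^\gamma\qquad\text{for all }x.$$

Our $F$ is semialgebraic because $\mathcal K$ is. By (3.9),

$$\varepsilon_j\le C(1+j)^\nu e^{-\gamma j/2}+Ce^{-j/2},$$

so $\sum\varepsilon_j<\infty$. By (3.10), $\{x^k\}$ is a Cauchy sequence and $\sum W_k<\infty$. Since $W_k$ is nonincreasing, $\|F(x^k)\|^2\le W_k=o(1/k)$. In particular, the limit is a solution.

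Under the linear error bound we have $\varepsilon_j^2\le Ce^{-j}$, while $W_i\ge e^{-j}/C$ for $i\le k_{j+1}$. So (3.10) shows that $k_{j+1}-k_j$ is bounded, and R-linear convergence follows. For an orthant, $F$ is piecewise affine, and piecewise affine maps satisfy this local error bound [15]. □

**Corollary 3.6.** *Let $\omega\ge30$ and let $x^0$ be arbitrary.*

*(i) Let $z^\top Mz\ge0$ for all $z$, and suppose that the problem*

$$z\in\mathcal K,\qquad Mz+h\in\mathcal K,\qquad\langle z,Mz+h\rangle=0$$

*is solvable. If the RGN method is applied to $(M+I)x+(M-I)|x|=-2h$, then $x^k_+$ converges to a solution.*

*(ii) Let $P$ be the orthogonal projection onto a subspace $\mathcal L$. Suppose that the program $\min\{\langle c,z\rangle:z\in(z_0+\mathcal L)\cap\mathcal K\}$ has a Karush–Kuhn–Tucker point. Apply the IRGN method, with square summable tolerances, to*

$$x+(I-2P)|x|=2(I-P)z_0-2Pc. \tag{3.11}$$

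*Then $x^k_+$ converges to an optimal solution and $x^k_-$ to an optimal dual slack.*

*Proof.* The pairs $(x_+,x_-)$ are exactly the orthogonal pairs in $\mathcal K\times\mathcal K$. In (i), the equation says $x_-=Mx_++h$. Multiplying it by $(M+I)^{-1}$ does not change the exact iterates, and $\|(M+I)^{-1}(M-I)\|\le1$. In (ii), the components of (3.11) in $\mathcal L^\perp$ and $\mathcal L$ say that $x_+\in z_0+\mathcal L$ and $x_-\in c+\mathcal L^\perp$. Also $\|I-2P\|=1$. Theorem 3.5 applies in both cases. □

The residual of (3.11) is twice the Douglas–Rachford residual of the program. So part (ii) concerns the regularized semismooth Newton step of [17], with a constant parameter and without the projection step.

Fast local convergence can be added while still accepting one Newton step per iteration.

**Corollary 3.7.** *Let $T$ be the absolute value of $\mathcal K$, let (1.2) hold, and let $X^*\ne\emptyset$. Take exact steps, stop if a solution is reached, and choose $\omega$ as follows. Initially $\varrho=+\infty$. If $\|F(x^k)\|\le\varrho/2$, reset $\varrho$ to $\|F(x^k)\|$ and use $\omega=\sqrt\varrho$. Otherwise use $\omega=30$.*

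*If the method does not stop, then $F(x^k)\to0$. If, in addition, all matrices in $A+B\,\partial|x^*|$ are nonsingular at some $x^*\in X^*$, then $x^k\to x^*$ with Q-order at least $3/2$.*

*Proof.* By Theorem 3.5 there are infinitely many resets, so $\varrho\to0$. A reset step has length at most $\|A^{-1}\|\varrho/\omega$, so it produces a residual $O(\sqrt\varrho)$. By Lemma 3.2, the following run of steps with $\omega=30$ increases the residual by a factor of at most $\sqrt2$. Thus $F(x^k)\to0$.

Under the additional assumption, Clarke's inverse function theorem [3] shows that $\|F(x)\|$ and $\|x-x^*\|$ are comparable near $x^*$. Put $G=A^{-1}F$; then $I-G$ is nonexpansive. For a unit vector $v$ and $t\ge\varepsilon>0$,

$$\|G(x^*+tv)\|\ge\langle G(x^*+\varepsilon v),v\rangle\ge\|G(x^*+\varepsilon v)\|^2/(2\varepsilon).$$

For small $\varepsilon$ the right side is positive uniformly in $v$, so $x^k\to x^*$. The absolute value is strongly semismooth [16], that is,

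$$|x^k|-|x^*|-D_k(x^k-x^*)=O(\|x^k-x^*\|^2).$$

Hence a late reset step gives $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{3/2})$, and the next step is again a reset. □

## 4 Results for Boxes

Now let $T=2\Pi_{\mathcal C}-I$, where $\mathcal C$ is a product of closed intervals. Each component of $T$ is a function of one variable with slopes $\pm1$ and at most two kinks.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If $T$ is the reflection in a box, (1.2) holds with $q<1$, and $\omega\ge C(1-q)^{-1/10}$, then every RGN sequence converges R-linearly to the solution.*

*Proof.* In this proof, $\lesssim$ and $\asymp$ hide absolute constants. Put $y^{k+1}=x^{k+1}+\omega d_k$ and $u^{k+1}=T(x^{k+1})-R_k$. An exact step reads

$$Ay^{k+1}+Bu^{k+1}=b. \tag{4.1}$$

Keep the first $K$ steps, and afterwards define $x^{k+1}$ by (4.1) with $R_k=0$. These implicit steps exist by the contraction principle. Each multiplies the distance to the solution by at most $\omega/(1+\omega-q)<1$. For $k<0$, put $x^k=x^0$ and $R_k=0$. Then $d\in\ell^2(\mathbb Z)$ and $R$ has finite support. For $k<0$, (4.1) holds with right side $b+F(x^0)$.

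**Step 1: a seminorm.** For a sequence $a$, let $\|a\|$ be its $\ell^2$ norm and $(\Delta_ja)_k=a_{k+j}-a_k$. Let $\mathcal A_ja$ be the moving average of $j$ consecutive terms, with Fourier symbol $\alpha_j(\phi)=\frac1j\sum_{l=0}^{j-1}e^{il\phi}$. For an integer $m\ge2$, define

$$[a]^2=\frac1m\sum_{j=m}^{2m-1}\|\Delta_ja\|^2,\qquad\text{with symbol}\quad\mu(\phi)=\frac1m\sum_{j=m}^{2m-1}|e^{ij\phi}-1|^2 .$$

For $m\le j<2m$ and $|\phi|\le\pi$,

$$\mu(\phi)\asymp1-|\alpha_j(\phi)|^2\asymp\min\{1,m^2\phi^2\}. \tag{4.2}$$

To see this, write $1-|\alpha_j|^2=j^{-2}\sum_{l,l'}(1-\cos((l-l')\phi))$. This has order $j^2\phi^2$ when $j|\phi|\le\pi$, and $|\alpha_j|^2\le1/2$ otherwise. The upper bound on $\mu$ is immediate, and $\mu\ge2(1-|\alpha_m|)\ge1-|\alpha_m|^2$.

Consider one coordinate, and put

$$\Xi=[x]^2-[Tx]^2\ge0,\qquad Z^2=[d]^2+\Xi/m^2 .$$

We have $\Delta_jx=j\mathcal A_jd$, $\Delta_jTx=j\mathcal A_jt$ and $\|t\|\le\|d\|$. Hence

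$$\|t\|^2-\|\mathcal A_jt\|^2\le\|d\|^2-\|\mathcal A_jd\|^2+\frac{\|\Delta_jx\|^2-\|\Delta_jTx\|^2}{j^2}.$$

Averaging over $j$ and using (4.2) gives $[t]\lesssim Z$. Averaging the identity $\|d\|^2=j^{-2}\|\Delta_jx\|^2+(\|d\|^2-\|\mathcal A_jd\|^2)$ gives

$$\|d\|^2\lesssim[x]^2/m^2+[d]^2. \tag{4.3}$$

Let $\bar d=\mathcal A_md$, $a=d-\bar d$, and

$$h_k=\frac1m\sum_{j=m}^{2m-1}\big(2T(x^{k+1})-T(x^{k+1+j})-T(x^{k+1-j})\big).$$

The Fourier transform of $h$ has modulus $\mu|\hat t|/|e^{i\phi}-1|$. So Parseval's identity and (4.2) give

$$\|a\|\lesssim Z,\qquad\|\Delta_1\bar d\|\lesssim Z/m,\qquad\|h\|\lesssim mZ,\qquad\|\Delta_1h\|\lesssim Z. \tag{4.4}$$

Expanding the square also gives

$$[u]^2\le[x]^2-\Xi+2|\langle R,h\rangle|+4\|R\|^2. \tag{4.5}$$

**Step 2: the steps that meet a kink.** Call step $k$ a passage of a given kink if the kink lies on the segment from $x^k$ to $x^{k+1}$ and differs from $x^{k+1}$. We have $|R_k|\le2|d_k|$, and $R_k=0$ unless step $k$ is a passage.

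Fix a kink. If $k'<k$ are consecutive passages, there is $j=j(k)\in[k',k)$ with $d_jd_k\le0$. Indeed, if the two passages have the same direction, the sequence must move back between them. Otherwise take $j=k'$. For the first passage take $j=-1$. The intervals $[j(k),k)$ are disjoint. Since $|d_k|\le|d_k-d_j|$,

$$|d_k|\le|a_k|+|a_j|+\beta_k,\qquad\beta_k:=\min\{|\bar d_k|,|\bar d_k-\bar d_j|\}.$$

The function $\sigma(\xi)=\xi|\xi|$ satisfies $|\sigma(\xi)-\sigma(\xi')|\asymp(|\xi|+|\xi'|)|\xi-\xi'|$. Thus $\beta_k^2\lesssim|\sigma(\bar d_k)-\sigma(\bar d_j)|$. Summing over the passages gives

$$\sum\beta_k^2\lesssim\sum_i|\sigma(\bar d_{i+1})-\sigma(\bar d_i)|\lesssim\|d\|\,\|\Delta_1\bar d\|\lesssim\|d\|Z/m .$$

To bound $\sum\beta_k|h_k|$, split the passages into two groups.

- If $|h_i|\ge|h_k|/2$ throughout $[j,k)$, then $\beta_k|h_k|\le2\sum_{i=j}^{k-1}|(\Delta_1\bar d)_i||h_i|$. These passages contribute at most $2\|\Delta_1\bar d\|\|h\|\lesssim Z^2$.
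- Otherwise $\frac34h_k^2\le\sum_{i=j}^{k-1}|h_{i+1}^2-h_i^2|$. Over these passages, $\sum h_k^2\lesssim\|h\|\|\Delta_1h\|\lesssim mZ^2$. They contribute at most $\sum\beta_k^2+\sum h_k^2$.

The terms $|a_k|+|a_j|$ are controlled by (4.4) and the Cauchy–Schwarz inequality. Adding the two kinks and using (4.3), we get

$$|\langle R,h\rangle|+\|R\|^2\lesssim mZ^2+\frac{\|d\|Z}m\lesssim mZ^2+\frac{\|d\|^2}{m^3}\lesssim m[d]^2+\frac\Xi m+\frac{[x]^2}{m^5}.$$

By (4.5), there is an absolute constant $C_0\ge2$ such that, for $m\ge C_0$,

$$[u]^2\le(1+C_0m^{-5})[x]^2+C_0m[d]^2. \tag{4.6}$$

This inequality adds over the coordinates.

**Step 3: conclusion.** Take $m=\lceil C_0(1-q)^{-1/5}\rceil$. For a suitable $C$, the hypothesis gives $\omega^2\ge C_0m$. Since

$$|1+\omega(1-z)|^2=1+\omega(1+\omega)|1-z|^2\qquad(|z|=1), \tag{4.7}$$

we have $[y]^2=[x]^2+\omega(1+\omega)[d]^2$. So (4.6) gives $[u]^2\le(2-q)[y]^2\le[y]^2/q$. By (4.1),

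$$[y]\le q[u]+\sqrt{2m}\,\|A^{-1}F(x^0)\|\le\sqrt q\,[y]+\sqrt{2m}\,\|A^{-1}F(x^0)\| .$$

With (4.3), this bounds $\sum_{k<K}\|d_k\|^2$ by a multiple of $\|F(x^0)\|^2$. The multiple does not depend on $K$ or on the sequence. By (2.1), the original RGN sequence satisfies $\sum_{k\ge0}\|F(x^k)\|^2\le C'\|F(x^0)\|^2$. Applying this to each tail shows that the tail sums decrease geometrically. □

For the lower bounds we construct periodic orbits. For an $N$-periodic real sequence $x$ and $z^N=1$, write

$$\hat x(z)=\sum_{k\bmod N}x_kz^k,\qquad w=|1-z|^2,\qquad\zeta=e^{2\pi i/N}.$$

**Lemma 4.2.** *Let $T_0:\mathbb R\to\mathbb R$ be nonexpansive. Let $x^{(1)},\ldots,x^{(p)}$ be $N$-periodic real sequences, not all constant, at whose values $T_0$ is continuously differentiable. For each of them put $u_k=T_0(x_{k-1})+T_0'(x_{k-1})(x_k-x_{k-1})$. Suppose that*

$$\big(1+\omega(1+\omega)w\big)\sum_i|\hat x^{(i)}(z)|^2\le q^2\sum_i|\hat u^{(i)}(z)|^2\qquad(z^N=1,\ z\ne1). \tag{4.8}$$

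*Then there is an equation (1.1), with $A=I$, $\|B\|\le q$ and $T$ acting by $T_0$ in each coordinate, on which the RGN method has a nonconstant periodic orbit.*

*Proof.* Use all cyclic shifts as coordinates: let $X^k=(x^{(i)}_{k+j})_{i,j}$, $U^k=(u^{(i)}_{k+j})_{i,j}$ and $Y^k=X^k+\omega(X^k-X^{k-1})$. If $\sum_k\lambda_k=0$, then Parseval's identity, (4.7) and (4.8) give

$$\Big\|\sum_k\lambda_kY^k\Big\|\le q\Big\|\sum_k\lambda_kU^k\Big\| .$$

So $B\sum\lambda_kU^k=-\sum\lambda_kY^k$ defines a linear map of norm at most $q$ on the span of the differences $U^k-U^l$. Extend it by zero on the orthogonal complement. Then $Y^k+BU^k$ equals a constant vector $b$, which is (4.1). □

**Theorem 4.3.** *Let $0<\gamma<1/10$, and let $q<1$ be sufficiently close to $1$. For every $0<\omega\le(1-q)^{-\gamma}$ there is an equation (1.1), in some dimension $n$, with $A=I$, $\|B\|\le q$ and $T$ the reflection in $[-1,1]^n$, on which the RGN method has a nonconstant periodic orbit. The orbit avoids the kinks of $T$.*

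*Proof.* Fix $\alpha\in(0,1/2)$ with $2\gamma(3/\alpha-1)<1$. Constants in this proof depend only on $\alpha$. Put $c=2(1-q)^{-2\gamma}$, so that $c\ge\omega(1+\omega)$.

**Step 1: a scale-free model.** Call a pair $(x,u)$ of $N$-periodic sequences *admissible* if, for each $k$,

$$u_k=-x_k\qquad\text{or}\qquad(x_{k-1}=0\ \text{ and }\ u_k=x_k).$$

Multiples of admissible pairs are admissible. Define the surplus of a pair by

$$\Sigma(z)=|\hat u(z)|^2-(1+2cw)|\hat x(z)|^2 .$$

Suppose that finitely many admissible pairs have positive total surplus at every $z\ne1$. Multiply all of them by a large number. Whenever $x_{k-1}=0$ and $u_k=-x_k$, replace that value $x_{k-1}$ by $2$.

The reflection in $[-1,1]$ equals $\xi$ inside the interval and $\pm2-\xi$ outside it. So the sequences of Lemma 4.2 differ from the scaled pairs by bounded amounts, and the total surplus stays positive. Lemma 4.2 then gives a periodic orbit with

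$$\|B\|^2\le\frac{1+cw_1}{1+2cw_1},\qquad w_1=|1-\zeta|^2\asymp N^{-2}. \tag{4.9}$$

We combine two kinds of pairs.

**Step 2: a pair that gains at all frequencies except the lowest.** Let $x_k=N\sin(2\pi k/N)$ with $N\ge4$. Let $u_k=-x_k$, except that $u_1=x_1$. Then $4\le x_1\le2\pi$. The transform $\hat x$ vanishes except at $\zeta^{\pm1}$, where $|\hat x|=N^2/2$. Hence

$$\Sigma(z)\ge1\quad(z\ne\zeta^{\pm1}),\qquad\Sigma(\zeta^{\pm1})\ge-CcN^2. \tag{4.10}$$

**Step 3: a random pair that gains at low frequencies.** Write $(1-z)^{-\alpha}=\sum\beta_jz^j$. The coefficients decrease from $\beta_0=1$ and have order $(j+1)^{\alpha-1}$. For an integer $L\ge2$, put

$$a_j=(1-j/L)\beta_j,\qquad a(z)=\sum_{j=0}^{L-1}a_jz^j .$$

Then $\sum a_j^2\le C$, $a(1)\le CL^\alpha$, and $|(1-z)a(z)|\le2$ on the unit circle.

For $z=e^{i\phi}$ with $|\phi|\le\pi$, the values of $(1-z)^{-\alpha}$ lie in the convex sector $|\arg|\le\pi\alpha/2$ and have real part at least $|\phi|^{-\alpha}/C$. The polynomial $a$ is the Fejér mean of this function. The Fejér kernel is nonnegative, and a fixed fraction of its mass lies in $[-1/L,1/L]$. With $\varepsilon=\cos\pi\alpha>0$, it follows that

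$$\operatorname{Re}\big(a(z)^2\big)\ge\varepsilon|a(z)|^2,\qquad|a(z)|\ge\min\{L,1/|\phi|\}^\alpha/C. \tag{4.11}$$

Let $N=K^2L$, where $K$ is a large integer fixed below. Take independent uniform $\ell',\ell''\in\{1,\ldots,KL\}$, and put $\ell=\max\{L,|\ell'-\ell''|\}$. We have $\mathbb E\cos((\ell'-\ell'')\phi)\ge0$ and $\mathbb P(|\ell'-\ell''|<L)\le2/K$. Therefore $\mathbb E\cos\ell\phi\ge-4/K$.

On $\mathbb Z/N\mathbb Z$, let $J=\{-\ell+1,\ldots,-1\}$ and

$$\kappa=\sum_{j=0}^{L-1}a_j(\delta_j+\delta_{-\ell-j})-\nu\mathbf 1_{J^c},\qquad\nu=\frac{2a(1)}{N-\ell+1},$$

where $\delta_j$ is the unit mass at $j$. This sequence has sum zero, vanishes on $J$, and is symmetric about $-\ell/2$. Hence $\psi_{k+1}-2\psi_k+\psi_{k-1}=\kappa_k$ has a periodic solution with the same symmetry. The solution is affine on $[-\ell,0]$ with equal end values, so we may normalize it to vanish there. For $z\ne1$,

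$$\hat\psi=-\hat\kappa/w,\qquad\hat\kappa=a+z^{-\ell}\bar a+\nu\hat{\mathbf 1}_J .$$

By (4.11),

$$|\nu\hat{\mathbf 1}_J|\le\frac{CL^\alpha}N\min\{KL,1/|\phi|\}\le\frac CK|a| .$$

We can therefore fix $K$, depending only on $\alpha$, so that

$$|\hat\kappa|\le3|a|,\qquad\mathbb E\operatorname{Re}(\hat\kappa a)\ge\tfrac12\varepsilon|a|^2 .$$

Take independent fair bits $\xi_0,\ldots,\xi_L$, independent of $\ell$. With $\lambda=19c/\varepsilon$, put

$$\rho_{-j}=4\lambda a_j\xi_j(1-\xi_{j+1})\quad(0\le j<L),$$

and let $\rho$ vanish elsewhere. If $\rho_k\ne0$, then $\rho_{k-1}=\psi_{k-1}=\psi_k=0$. So $x=\psi+\rho$ and $u=-\psi+\rho$ form an admissible pair.

We have $\mathbb E\hat\rho=\lambda\bar a$. Nonadjacent terms of $\rho$ are independent, so the variance of $\hat\rho$ is at most $C\lambda^2\sum a_j^2$. Together with $w|a|^2\le4$, this gives $w\,\mathbb E|\hat\rho|^2\le C\lambda^2$. Consequently, for $z\ne1$,

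$$\begin{aligned}\mathbb E\,\Sigma&\ge-4\,\mathbb E\operatorname{Re}\big(\hat\psi\,\overline{\hat\rho}\big)-4cw\,\mathbb E\big(|\hat\psi|^2+|\hat\rho|^2\big)\\&\ge(2\lambda\varepsilon-36c)\frac{|a|^2}w-Cc\lambda^2\ \ge\ \frac{c|a|^2}w-C_1c^3 .\end{aligned} \tag{4.12}$$

**Step 4: combination.** There are finitely many random outcomes. Include each of them, multiplied by the square root of its probability. Include also the pair of Step 2, multiplied by $(C_1c^3+1)^{1/2}$. By (4.10) and (4.12), the total surplus is positive for $z\ne1,\zeta^{\pm1}$. By (4.11), at $\zeta^{\pm1}$ it is at least

$$cL^{2\alpha}N^2/C-Cc^4N^2 .$$

This is positive for $L=\lceil C_2c^{3/(2\alpha)}\rceil$ with $C_2$ large. By (4.9),

$$1-\|B\|\ge c^{1-3/\alpha}/C\ge(1-q)^{2\gamma(3/\alpha-1)}/C' .$$

The right side exceeds $1-q$ when $q$ is close to $1$. □

**Example 4.4.** Theorem 2.3 has the correct order. Let $q$ be close to $1$, put $N=\lfloor1/(1-q)\rfloor$, and suppose that $4\pi^2\omega(1+\omega)\le N$. Take $x_k=\cos(2\pi k/N+\vartheta)$, with $\vartheta$ chosen so that the $N$ values are distinct.

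Let $T_0$ be continuous and piecewise linear. Give it slope $-1$ on a short interval around each $x_{k-1}$ for which $x_k(x_k-x_{k-1})<0$, and slope $1$ elsewhere. As the intervals shrink, $T_0$ can be made to tend to the identity, and $\sum u_kx_k$ tends to

$$\frac N2+\sum_k\max\big\{0,\ x_{k-1}^2-x_k^2-(x_k-x_{k-1})^2\big\}=\frac N2+2-O(1/N).$$

Here we used that $x_k^2$ descends twice per period from about $1$ to about $0$. The transform $\hat x$ is supported on $\zeta^{\pm1}$, where its modulus is $N/2$. For short intervals, Parseval's identity therefore gives $|\hat u(\zeta)|\ge(1+2/N)|\hat x(\zeta)|$. For large $N$,

$$1+\omega(1+\omega)|1-\zeta|^2\le1+1/N\le(1-1/N)^2(1+2/N)^2\le q^2(1+2/N)^2 .$$

So (4.8) holds, and the RGN method has a nonconstant periodic orbit.

## 5 Concluding Remarks

For solvable equations satisfying (1.2) over orthants, second-order cones and real semidefinite cones, the relaxation $\Omega=30A$ makes the generalized Newton method globally convergent, with square summable tolerances and no other safeguard. Over boxes, the relaxation needed by the exact method grows with exponent $1/10$ in $(1-q)^{-1}$. For general nonexpansive maps the exponent is $1/2$.

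The constant $30$ has not been optimized. The results concern convergence, and they do not show that a constantly relaxed Newton method is faster than the Picard or Douglas–Rachford iteration. The periodic orbits of Section 4 use dimensions that grow as $q\to1$, so the relaxation needed over a box of fixed dimension remains open.
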